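\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\XX}{\langle\langle X\rangle\rangle}
\newcommand{\LC}[2]{#1^{#2}_{LC}\XX}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\modcomp}{\mathbin{\tilde{\circ}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\evol}{evol}

\begin{document}

\title[The output feedback Lie group]{A Short Proof that the Locally Convergent Output Feedback Group is an Analytic Lie Group}
\author{Claude}
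\date{Autonomous unpublished manuscript}


\begin{abstract}
Feedback connections of nonlinear systems given by Chen-Fliess series are described by a group of noncommutative formal power series. Gray, Palmstr{\o}m and Schmeding showed that the locally convergent elements of this group form an analytic Lie group in the Silva topology. Here a short and elementary proof of their theorem is given, for real or complex coefficients and any finite number of inputs. One inequality between weighted $\ell_1$ norms bounds both the group product and the group inverse, and Cauchy's formula turns these bounds into analyticity. The same inequality also shows that the group is $C^0$-regular, which settles a problem posed by those authors.
\end{abstract}

\maketitle

\noindent\textbf{MSC2020}: 93C10 (primary), 22E65, 46A13, 46G20
\smallskip

\noindent\textbf{Keywords}: Chen-Fliess series, output feedback group, majorant norms, Silva space, analytic Lie group, regularity

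\tableofcontents

\section{Introduction}

A nonlinear input-output system can often be written as a \emph{Chen-Fliess series}, a sum of iterated integrals of the input whose weights are the coefficients of a formal power series \cite{Fliess81}. Connecting such systems in parallel, in cascade or in a feedback loop amounts to computing certain products of their generating series \cite{Ferfera80,Fliess81,GL05}. Feedback, in particular, is governed by the \emph{output feedback group} \cite{GDE14}. The series of most practical interest are the \emph{locally convergent} ones, whose coefficients obey a factorial growth bound. They carry a natural inductive limit topology, the \emph{Silva topology} \cite{DGS21}. Since coefficients are seldom known exactly, one would like the products to behave well in this topology.

That question was answered by Gray, Palmstr{\o}m and Schmeding \cite{GPS}. Their main theorem, \cite[Theorem 5.1]{GPS}, states that the locally convergent output feedback group is an analytic Lie group. Their proof takes the preservation of local convergence from earlier work and then treats the two group operations by different means. Continuity of the product comes from an estimate for a series of differences of shuffle powers. For the inverse, the antipode of a Hopf algebra shows that each coefficient is a polynomial. Continuity then requires a state space realization of a dominating series, comparison results of Thitsa and Gray \cite{TG12}, and a generating function involving the Lambert $W$-function.

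The purpose of the present paper is to replace all of these ingredients by one inequality. The supremum norms of \cite{DGS21,GPS} are exchanged for weighted $\ell_1$ norms $\norm{\cdot}_r$, $r>0$, which define the same topology. In these norms the shuffle product is submultiplicative, and prefixing a letter is integration with respect to $r$. A short induction then shows that the mixed composition product underlying the group satisfies
\[
\norm{c\modcomp d_\delta}_r\leq \norm{c}_{(1+K)r}\qquad\text{whenever }\norm{d}_r\leq K.
\]
This bounds the group product. It bounds the inverse as well, because it supplies an invariant ball for the fixed point iteration that defines the inverse. No separate continuity estimate is needed for either operation, since for maps with polynomial coefficients such bounds already imply analyticity. The only result about Chen-Fliess series that the proof quotes is the algebraic fact that the group product is associative, and of the Silva topology only the definition is used. The analyticity results of \cite{GPS} for the shuffle product, the shuffle inverse and the composition product are recovered along the way. After the main proof is complete, the inequality is applied once more to show that the group is $C^0$-regular. This answers the open problem at the end of \cite[Section 5]{GPS}.

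Several of the ideas have precedents. The norms are a noncommutative form of the classical majorant norms on convergent power series; see \cite[Section 2.3]{BLM26} for a recent use of the latter in control theory. The inequality is analogous to the composition rule for gain bound functions of Volterra series \cite{BCD84}. Its closest relative for Chen-Fliess series is the use of exponential generating functions of maximal series in \cite{TG12}. That method yields exact radii of convergence (see also \cite{GDE14}), which are not sought here. The iteration for the inverse is that of \cite{GL05,GDE14}. The passage from boundedness to analyticity adapts Dahmen's criterion for maps on direct limits of normed spaces \cite{Dahmen10}, with holomorphy tested on coefficients as in \cite{BS17,GPS}. The version needed is proved in full.

\section{Preliminaries}

In what follows, $\K$ is $\R$ or $\C$, and $\abs{z}=\max_i\abs{z_i}$ for $z\in\K^\ell$. The notation agrees with \cite{GPS}, and so does the notion of an analytic map, which is recalled in Appendix~\ref{app:calculus}.

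\subsection{Chen-Fliess series}

Fix $m\geq 1$ and an alphabet $X=\{x_0,x_1,\ldots,x_m\}$. Let $X^\ast$ be the set of words over $X$, including the empty word $\emptyset$, and write $\abs{\eta}$ for the length of $\eta\in X^\ast$. The space $\K^\ell\XX$ consists of all formal sums $c=\sum_{\eta\in X^\ast}(c,\eta)\eta$ with $(c,\eta)\in\K^\ell$. The components of $c$ are the scalar series $c[1],\ldots,c[\ell]$, and $\one$ stands for $1\emptyset$. A series is \emph{proper} if $(c,\emptyset)=0$. It is \emph{locally convergent} if
\[
\norm{c}_{\ell_\infty,M}:=\sup_{\eta\in X^\ast}\frac{\abs{(c,\eta)}}{M^{\abs{\eta}}\abs{\eta}!}<\infty
\]
for some $M>0$. Such series form the subspace $\LC{\K}{\ell}$. Replacing each word by the corresponding iterated integral turns a locally convergent series $c$ into an input-output operator $F_c$ \cite{Fliess81}. These operators motivate the products below but do not enter the proofs.

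\subsection{Products of formal power series}

The \emph{shuffle product} of words is defined by $\eta\shuffle\emptyset=\emptyset\shuffle\eta=\eta$ and
\[
(x_i\eta)\shuffle(x_j\xi)=x_i(\eta\shuffle(x_j\xi))+x_j((x_i\eta)\shuffle\xi).
\]
Thus, the shuffle of two words of lengths $j$ and $k$ is a sum of $\binom{j+k}{j}$ words of length $j+k$, counted with multiplicity. The product extends bilinearly to scalar series and componentwise to $\K^\ell\XX$.

Given $d\in\K^m\XX$, define operators on scalar series $e$ by $\psi_d(x_0)e=\phi_d(x_0)e=x_0e$ and
\begin{equation}\label{eq:letters}
\psi_d(x_i)e=x_0(d[i]\shuffle e),\qquad \phi_d(x_i)e=x_ie+x_0(d[i]\shuffle e)
\end{equation}
for $1\leq i\leq m$. Extend $\phi_d$ to words by $\phi_d(\emptyset)=\mathrm{id}$ and $\phi_d(x_i\eta)=\phi_d(x_i)\phi_d(\eta)$, and extend $\psi_d$ likewise. The \emph{composition product} and the \emph{mixed composition product} of $c\in\K^\ell\XX$ with $d$ are
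\begin{equation}\label{eq:products}
c\circ d=\sum_{\eta\in X^\ast}(c,\eta)\,\psi_d(\eta)\one,\qquad
c\modcomp d_\delta=\sum_{\eta\in X^\ast}(c,\eta)\,\phi_d(\eta)\one.
\end{equation}
They describe the systems $F_c\circ F_d$ and $F_c\circ(I+F_d)$, respectively.

\begin{lemma}\label{le:polynomial}
The coefficients of $c\circ d$ and $c\modcomp d_\delta$ at a word of length $n$ are integer polynomials in the coefficients of $c$ at words of length at most $n$ and the coefficients of $d$ at words of length less than $n$.
\end{lemma}

\begin{proof}
The series $\phi_d(x_i)e$ is proper. Its coefficient at a word $\xi$ is linear in $e$ and is an integer polynomial in the coefficients of $d$ and $e$ at words shorter than $\xi$. By induction on $\abs{\eta}$, the number $(\phi_d(\eta)\one,\xi)$ vanishes for $\abs{\eta}>\abs{\xi}$ and is an integer polynomial in the coefficients of $d$ at words shorter than $\xi$. The same holds for $\psi_d$.
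\end{proof}

The symbol $\delta$ represents the identity operator $I$, and $c_\delta:=\delta+c$. The product of the output feedback group $\delta+\K^m\XX$ is
\[
c_\delta\circ d_\delta=\delta+c\circledcirc d,\qquad c\circledcirc d:=d+c\modcomp d_\delta.
\]
Only the following part of its algebraic theory will be assumed.

\begin{theorem}[{\cite[Theorem 2]{GDE14}}]\label{th:monoid}
The product $\circ$ on $\delta+\K^m\XX$ is associative and has unit $\delta$.
\end{theorem}

The reference treats $\K=\R$. By Lemma~\ref{le:polynomial} the assertion is a family of polynomial identities, so it holds for $\K=\C$ too.

\section{Bounds for formal power series products}

This section introduces the norms and derives the inequality on which the paper rests. The topology is recalled first.

\begin{definition}[\cite{DGS21,GPS}]
The \emph{Silva topology} on $\LC{\K}{\ell}$ is the finest locally convex vector topology for which the inclusions of the Banach spaces $\{c:\norm{c}_{\ell_\infty,M}<\infty\}$, $M>0$, are all continuous.
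\end{definition}

For $r>0$ and $c\in\K^\ell\XX$, set
\[
\norm{c}_r:=\sum_{\eta\in X^\ast}\abs{(c,\eta)}\,\frac{r^{\abs{\eta}}}{\abs{\eta}!}\in[0,\infty].
\]
This quantity is nondecreasing in $r$. A \emph{ball} will always mean a set $\{c:\norm{c}_r\leq K\}$ with $r,K>0$. Any finite union or sum of balls lies in a ball. As there are $(m+1)^n$ words of length $n$,
\[
\norm{c}_{\ell_\infty,1/r}\leq\norm{c}_r,\qquad
\norm{c}_{1/(2(m+1)M)}\leq 2\norm{c}_{\ell_\infty,M}.
\]
Therefore, $\LC{\K}{\ell}$ is the union of all balls, and the definition of its topology can be restated as follows.
\begin{itemize}
\item[(N)] A convex set is a zero neighborhood if and only if it contains a positive multiple of every ball.
\end{itemize}
In particular, for each continuous seminorm $p$ and each $r>0$ there is a constant $C>0$ with $p\leq C\norm{\cdot}_r$. It also follows that an $\R$-linear map sending every ball into a ball is continuous. Applied to components and to real and imaginary parts, this identifies $\LC{\K}{k}\times\LC{\K}{\ell}$ with $\LC{\K}{k+\ell}$, and the complexification of $\LC{\R}{\ell}$ with $\LC{\C}{\ell}$.

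\subsection{The shuffle product}

The weights $r^n/n!$ are chosen for the following two properties.

\begin{lemma}\label{le:shuffle}
If $\norm{c}_r$ and $\norm{d}_r$ are finite and $x_i\in X$, then
\[
\norm{c\shuffle d}_r\leq\norm{c}_r\norm{d}_r,\qquad
\norm{x_ic}_r=\int_0^r\norm{c}_s\,ds.
\]
\end{lemma}

\begin{proof}
For words $\eta$ and $\xi$ of lengths $j$ and $k$,
\[
\norm{\eta\shuffle\xi}_r=\binom{j+k}{j}\frac{r^{j+k}}{(j+k)!}=\frac{r^j}{j!}\,\frac{r^k}{k!},\qquad
\norm{x_i\eta}_r=\int_0^r\frac{s^j}{j!}\,ds.
\]
Multiply by $\abs{(c,\eta)}\abs{(d,\xi)}$ and by $\abs{(c,\eta)}$, respectively, and sum over all words.
\end{proof}

\subsection{The composition products}

In view of Lemma~\ref{le:shuffle}, each term in \eqref{eq:products} can be estimated just like an iterated integral.

\begin{lemma}\label{le:key}
Let $c\in\K^\ell\XX$ and $d\in\K^m\XX$. If $\norm{d}_r\leq K$, then
\[
\norm{c\modcomp d_\delta}_r\leq\norm{c}_{(1+K)r},\qquad \norm{c\circ d}_r\leq\norm{c}_{(1+K)r}.
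\]
\end{lemma}

\begin{proof}
Let $0<s\leq r$. By \eqref{eq:letters} and Lemma~\ref{le:shuffle}, every letter $x_i$ satisfies
\[
\norm{\phi_d(x_i)e}_s\leq(1+K)\int_0^s\norm{e}_t\,dt.
\]
Starting from $\norm{\one}_s=1$, induction on $\abs{\eta}$ gives
\[
\norm{\phi_d(\eta)\one}_s\leq\frac{((1+K)s)^{\abs{\eta}}}{\abs{\eta}!}.
\]
Now put $s=r$, multiply by $\abs{(c,\eta)}$ and sum over $\eta$. The proof for $\psi_d$ is identical.
\end{proof}

\section{Analyticity of formal power series products}

It is shown next that bounds of the above kind suffice for analyticity. The relevant class of maps is the following.

\begin{definition}\label{de:admissible}
A map $f\colon\LC{\C}{k}\to\LC{\C}{\ell}$ is \emph{admissible} if
\begin{enumerate}
\item each coefficient $c\mapsto(f(c),\eta)$ is holomorphic on every finite-dimensional subspace, and
\item $f$ sends every ball into a ball.
\end{enumerate}
\end{definition}

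Condition (1) holds whenever each coefficient of $f(c)$ is a polynomial in finitely many coefficients of $c$. Note that $f$ is not assumed to be continuous. The next result is a variant of the criterion in \cite{Dahmen10}.

\begin{proposition}\label{pr:criterion}
An admissible map $f$ is holomorphic in the Silva topology, and its derivative $df$ is admissible.
\end{proposition}

\begin{proof}
Given a ball $B$, choose $s,K>0$ such that $\norm{f(c)}_s\leq K$ for all $c\in 2B$. For $a,b\in B$, Cauchy's formula gives, coefficient by coefficient,
\[
f(a+zb)=\sum_{j\geq0}z^jf_j(a,b),\qquad
f_j(a,b)=\frac{1}{2\pi\mathrm{i}}\oint_{\abs{\zeta}=1}\frac{f(a+\zeta b)}{\zeta^{j+1}}\,d\zeta.
\]
Hence $\norm{f_j(a,b)}_s\leq K$ for all $j$, and for $\abs{z}\leq 1/2$,
\begin{align}
\norm{f(a+zb)-f(a)}_s&\leq 2K\abs{z},\label{eq:first}\\
\norm{f(a+zb)-f(a)-zf_1(a,b)}_s&\leq 2K\abs{z}^2.\label{eq:second}
\end{align}
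By \eqref{eq:second}, the directional derivative $df=f_1$ exists in the Silva topology. It is admissible as a function of $(a,b)$, since condition (1) is preserved by differentiation and condition (2) was just verified. By induction, all iterated directional derivatives of $f$ exist and are admissible. So it only remains to show that admissible maps are continuous.

Fix a point $a$ and a continuous seminorm $p$ on the target. Consider the increasing sequence of balls $B_n=\{c:\norm{c}_{1/n}\leq1\}$, $n\geq1$. Applying \eqref{eq:first} to a ball that contains both $a+B_n$ and $B_n$ yields a number $0<\epsilon_n\leq2^{-n}$ such that
\[
p(f(c+y)-f(c))\leq2^{-n},\qquad c\in a+B_n,\quad y\in\epsilon_nB_n.
\]
By (N), the convex set
\begin{equation}\label{eq:V}
V=\bigcup_{n\geq1}(\epsilon_1B_1+\cdots+\epsilon_nB_n)
\end{equation}
is a zero neighborhood. Let $y=y_1+\cdots+y_n\in V$ with $y_j\in\epsilon_jB_j$. Each partial sum $y_1+\cdots+y_{j-1}$ lies in $B_j$, so adding one term at a time gives $p(f(a+y)-f(a))\leq\sum_{j=1}^n2^{-j}<1$. As $p$ was arbitrary, $f$ is continuous at $a$.
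\end{proof}

If a holomorphic map sends real series to real series, then its restriction to them is real analytic by definition. The following corollary, which is due to \cite{GPS} and is not needed later, illustrates the criterion.

\begin{corollary}\label{co:products}
The shuffle, composition and mixed composition products of locally convergent series are analytic in the Silva topology. So is the shuffle inverse on the open set of non proper series in $\LC{\K}{}$.
\end{corollary}

\begin{proof}
All four maps preserve real series, so let $\K=\C$. The three products are admissible by Lemmas~\ref{le:polynomial}, \ref{le:shuffle} and \ref{le:key}. For the inverse, write $c_+=c-(c,\emptyset)\one$ and $\sigma(c)=\sum_{k\geq0}c_+^{\shuffle k}$. Since $c_+$ is proper, $\sigma$ has polynomial coefficients. If $\norm{c}_r\leq K$ and $\theta=1/(1+2K)$, then $\norm{c_+}_{\theta r}\leq\theta K\leq1/2$, and thus $\norm{\sigma(c)}_{\theta r}\leq2$. Therefore, $\sigma$ is admissible, and $c^{\shuffle-1}=(c,\emptyset)^{-1}\sigma(-c/(c,\emptyset))$ is a composition of holomorphic maps.
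\end{proof}

\section{The output feedback Lie group}

The main theorem can now be proved. The set $\delta+\LC{\K}{m}$ is regarded as a manifold with the single chart $c_\delta\mapsto c$, and the inverse of $c_\delta$ is written as $\delta+c^{\circ-1}$. Closure under products and inverses is part of the conclusion.

\begin{theorem}\label{th:main}
For $\K\in\{\R,\C\}$ and every $m\geq1$, the triple $(\delta+\LC{\K}{m},\circ,\delta)$, equipped with the Silva topology, is a $\K$-analytic Lie group. Moreover, $\norm{c}_r\leq K$ implies $\norm{c^{\circ-1}}_{r/(1+K)}\leq K$.
\end{theorem}

\begin{proof}
Let $\K=\C$ at first. Given $r,K>0$, put $s=r/(1+K)$.
\smallskip

\textbf{Step 1:} \emph{The product is admissible.}
Its coefficients are polynomials by Lemma~\ref{le:polynomial}. If $\norm{c}_r\leq K$ and $\norm{d}_r\leq K$, then Lemma~\ref{le:key} gives
\[
\norm{c\circledcirc d}_s\leq\norm{d}_s+\norm{c}_{(1+K)s}\leq2K.
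\]

\textbf{Step 2:} \emph{There is an admissible right inverse.}
The equation $c_\delta\circ e_\delta=\delta$ reads $e=-c\modcomp e_\delta$. Define
\[
e_0=0,\qquad e_{j+1}=-c\modcomp(e_j)_\delta.
\]
By Lemma~\ref{le:polynomial} and induction, $e_{j+1}$ and $e_j$ agree on all words of length less than $j$. Each coefficient is therefore eventually constant in $j$. The limit $e$ solves the equation, and its coefficients are integer polynomials in those of $c$.

Suppose that $\norm{c}_r\leq K$. If $\norm{e_j}_s\leq K$, then Lemma~\ref{le:key} gives
\[
\norm{e_{j+1}}_s\leq\norm{c}_{(1+K)s}=\norm{c}_r\leq K.
\]
So $\norm{e_j}_s\leq K$ for all $j$. Every finite partial sum of $\norm{e}_s$ is a partial sum of some $\norm{e_j}_s$, whence $\norm{e}_s\leq K$. Thus, $c\mapsto e$ is admissible.
\smallskip

\textbf{Step 3:} \emph{Conclusion.}
By Theorem~\ref{th:monoid} and Steps 1 and 2, $\delta+\LC{\C}{m}$ is a monoid in which every element has a right inverse. Hence it is a group, and $c^{\circ-1}=e$. Both group operations are holomorphic by Proposition~\ref{pr:criterion}. They preserve real series, so $\delta+\LC{\R}{m}$ is a group with real analytic operations.
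\end{proof}

\begin{remark}
In the Fr\'echet topology of coefficientwise convergence, every map with polynomial coefficients is analytic. Leaving out the estimates in the proof above therefore gives the companion result of \cite{GPS} that $\delta+\K^m\XX$ is an analytic Lie group in that topology.
\end{remark}

The remainder of the section is a further application of Lemma~\ref{le:key}. Write $E=\LC{\K}{m}$, and let
\[
D(c,v)=\frac{d}{dz}\Big|_{z=0}\,c\circledcirc(zv)
\]
be the derivative at the unit of left translation by $c_\delta$. The Lie group $\delta+E$ is \emph{$C^0$-semiregular} if, for each continuous curve $u\colon[0,1]\to E$, the problem
\begin{equation}\label{eq:evolution}
\dot\gamma(t)=D(\gamma(t),u(t)),\qquad\gamma(0)=0
\end{equation}
has a $C^1$-solution $\gamma\colon[0,1]\to E$. It is \emph{$C^0$-regular} if, in addition, $\evol\colon u\mapsto\gamma(1)$ is smooth on $C([0,1],E)$ with the topology of uniform convergence. In \cite{GPS}, equation \eqref{eq:evolution} is solved coefficientwise, and semiregularity is left open for lack of a bound on the solution. The bound is obtained below by letting $r$ decrease with time, a device familiar from Cauchy-Kovalevskaya theory.

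One standard fact will be used. The space $\LC{\K}{\ell}$ is a Silva space \cite{DGS21}, so each of its compact subsets is a compact subset of one of the defining Banach spaces (\cite{Floret71}; see also \cite[Section 15]{Glockner12}). This has the following consequence.
\begin{itemize}
\item[(C)] Every continuous curve $[0,1]\to\LC{\K}{\ell}$ is bounded and continuous with respect to some norm $\norm{\cdot}_r$.
\end{itemize}

\begin{theorem}\label{th:regular}
The Lie group in Theorem~\ref{th:main} is $C^0$-regular. If $u$ is continuous and $\norm{u(t)}_r\leq K$ on $[0,1]$, then the solution of \eqref{eq:evolution} satisfies $\norm{\gamma(t)}_{r\exp(-Kt)}\leq Kt$.
\end{theorem}

\begin{proof}
Real curves $u$ will be seen to have real solutions, so it is enough to treat $\K=\C$. By (C), every continuous $u$ satisfies a bound of the stated form.
\smallskip

\textbf{Step 1:} \emph{The coefficientwise solution obeys the bound.}
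Let $\pi_n$ delete all words of length greater than $n$. The map $D$ is affine in $c$, and $\pi_nD(c,v)=\pi_nD(\pi_nc,\pi_nv)$ by Lemma~\ref{le:polynomial}. For each $n$, \eqref{eq:evolution} therefore gives a finite inhomogeneous linear system for $\pi_n\gamma$ with continuous coefficients. These systems determine a unique coefficientwise solution $\gamma$ on $[0,1]$, which is real if $u$ is.

Put $\rho(t)=r\exp(-Kt)$ and $g(t)=\norm{\pi_n\gamma(t)}_{\rho(t)}$. For $t<1$ and $h\downarrow0$, equation \eqref{eq:evolution} says that
\[
\pi_n\gamma(t+h)=\pi_n\bigl((\pi_n\gamma(t))\circledcirc(hu(t))\bigr)+o(h).
\]
Since $\norm{hu(t)}_{\rho(t+h)}\leq hK$ and $(1+hK)\rho(t+h)\leq\rho(t)$, Lemma~\ref{le:key} yields
\[
g(t+h)\leq hK+g(t)+o(h).
\]
The continuous function $g$ thus has upper right Dini derivative at most $K$, and $g(0)=0$. Hence $g(t)\leq Kt$. Now let $n\to\infty$.
\smallskip

\textbf{Step 2:} \emph{The solution is a $C^1$-curve in $E$.}
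The map $D$ is admissible and continuous by Proposition~\ref{pr:criterion}, so $w=D(\gamma,u)$ stays in a ball. The coefficientwise identity $\gamma(t)=\int_0^tw(\tau)\,d\tau$ then shows that $\gamma$ is Lipschitz for one of the norms. Consequently, $\gamma$ and $w$ are continuous curves in $E$. By (C), $w$ is continuous for some $\norm{\cdot}_s$, and the same identity gives $\dot\gamma=w$ in that norm. This proves $C^0$-semiregularity.
\smallskip

\textbf{Step 3:} \emph{The map $\evol$ is holomorphic.}
In $C([0,1],\LC{\C}{k})$, define a ball to be the set of all curves with values in a given ball, and let $\mathcal{B}_n$ correspond to $B_n$. These balls exhaust the space by (C). With this convention, $\evol$ satisfies both conditions of Definition~\ref{de:admissible}. The first is the holomorphic dependence of solutions of finite linear systems on parameters, and the second is Step 1. The proof of Proposition~\ref{pr:criterion} uses the topology of the domain only to see that \eqref{eq:V} is a zero neighborhood. It therefore applies to $\evol$, provided that
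\[
\mathcal{V}=\bigcup_{n\geq1}(\epsilon_1\mathcal{B}_1+\cdots+\epsilon_n\mathcal{B}_n)
\]
is a zero neighborhood for every $k$ and all $\epsilon_n>0$.

This is a case of a theorem of Mujica \cite{Mujica83}, and it can be checked directly. Let $u$ be a continuous curve with values in $\frac12V$, where $V$ is given by \eqref{eq:V}. By (C), $u$ is uniformly continuous for some $\norm{\cdot}_{1/N}$. So it has a piecewise affine interpolant $v=\sum_j\chi_ju(t_j)$, where $(\chi_j)$ is a finite partition of unity, such that $2(u-v)\in\epsilon_N\mathcal{B}_N\subseteq\mathcal{V}$. Write $2u(t_j)=\sum_{i=1}^ny_{ij}$ with $y_{ij}\in\epsilon_iB_i$. Then $\sum_j\chi_jy_{ij}\in\epsilon_i\mathcal{B}_i$, and so $2v\in\mathcal{V}$. By convexity $u\in\mathcal{V}$, as required.
\end{proof}

\appendix
\section{Calculus on locally convex spaces}\label{app:calculus}

The conventions are those of \cite{Glockner02,GPS}. Let $f\colon U\to F$ be defined on an open subset $U$ of $E$, where $E$ and $F$ are locally convex spaces over $\K$. Its directional derivative is
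\[
df(a,b)=\lim_{z\to0}z^{-1}(f(a+zb)-f(a)),\qquad z\in\K\setminus\{0\}.
\]
Differentiating repeatedly in $a$ produces the maps $d^jf\colon U\times E^j\to F$, with $d^0f=f$. If all of them exist and are continuous, then $f$ is \emph{smooth} when $\K=\R$ and \emph{holomorphic}, or \emph{$\C$-analytic}, when $\K=\C$. A map between real spaces is \emph{$\R$-analytic} if it has a holomorphic extension to an open neighborhood of $U$ in the complexification of $E$, with values in the complexification of $F$. Each of these classes is closed under composition. A \emph{$\K$-analytic Lie group} is a group with a $\K$-analytic manifold structure for which multiplication and inversion are $\K$-analytic.

\begin{thebibliography}{99}

\bibitem{BLM26}
K.~Beauchard, J.~Le~Borgne and F.~Marbach, \emph{Convergent realizations of Lie subalgebras}, preprint, 2026, arXiv:2607.06490.

\bibitem{BS17}
G.~Bogfjellmo and A.~Schmeding, \emph{The tame Butcher group}, J. Lie Theory \textbf{26} (2016), 1107--1144.

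\bibitem{BCD84}
S.~Boyd, L.~O. Chua and C.~A. Desoer, \emph{Analytical foundations of Volterra series}, IMA J. Math. Control Inform. \textbf{1} (1984), 243--282.

\bibitem{Dahmen10}
R.~Dahmen, \emph{Analytic mappings between LB-spaces and applications in infinite-dimensional Lie theory}, Math. Z. \textbf{266} (2010), 115--140.

\bibitem{DGS21}
R.~Dahmen, W.~S. Gray and A.~Schmeding, \emph{Continuity of Chen-Fliess series for applications in system identification and machine learning}, IFAC-PapersOnLine \textbf{54} (2021), no.~9, arXiv:2002.10140.

\bibitem{Ferfera80}
A.~Ferfera, \emph{Combinatoire du mono\"{\i}de libre et composition de certains syst\`emes non lin\'eaires}, Ast\'erisque \textbf{75--76} (1980), 87--93.

\bibitem{Fliess81}
M.~Fliess, \emph{Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives}, Bull. Soc. Math. France \textbf{109} (1981), 3--40.

\bibitem{Floret71}
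K.~Floret, \emph{Lokalkonvexe Sequenzen mit kompakten Abbildungen}, J. Reine Angew. Math. \textbf{247} (1971), 155--195.

\bibitem{Glockner02}
H.~Gl\"ockner, \emph{Infinite-dimensional Lie groups without completeness restrictions}, Banach Center Publ. \textbf{55} (2002), 43--59.

\bibitem{Glockner12}
H.~Gl\"ockner, \emph{Regularity properties of infinite-dimensional Lie groups, and semiregularity}, preprint, arXiv:1208.0715.

\bibitem{GDE14}
W.~S. Gray, L.~A. Duffaut~Espinosa and K.~Ebrahimi-Fard, \emph{Fa\`a di Bruno Hopf algebra of the output feedback group for multivariable Fliess operators}, Systems Control Lett. \textbf{74} (2014), 64--73. Numbering as in arXiv:1406.5378.

\bibitem{GL05}
W.~S. Gray and Y.~Li, \emph{Generating series for interconnected analytic nonlinear systems}, SIAM J. Control Optim. \textbf{44} (2005), 646--672.

\bibitem{GPS}
W.~S. Gray, M.~Palmstr{\o}m and A.~Schmeding, \emph{Continuity of formal power series products in nonlinear control theory}, Found. Comput. Math. \textbf{23} (2023), 803--832. Cited as in arXiv:2102.05732.

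\bibitem{Mujica83}
J.~Mujica, \emph{Spaces of continuous functions with values in an inductive limit}, in: Functional Analysis, Holomorphy, and Approximation Theory, Lecture Notes in Pure and Appl. Math. \textbf{83}, Dekker, 1983, 359--367.

\bibitem{TG12}
M.~Thitsa and W.~S. Gray, \emph{On the radius of convergence of interconnected analytic nonlinear input-output systems}, SIAM J. Control Optim. \textbf{50} (2012), 2786--2813.

\end{thebibliography}

\end{document}
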